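# AN ANGLE CONDITION AND OPTIMAL ERROR BOUNDS FOR GENERALIZED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For the generalized variational inequality given by mappings $F,g$ and a closed convex function $f$, Solodov derived global error bounds for the natural residual and the D-gap function from strong monotonicity and Lipschitz-continuity. We replace these assumptions by one angle condition, which requires no Lipschitz-continuity. It is necessary and sufficient for the bounds to hold uniformly over all $f$ having a given solution. For continuous mappings in finite dimensions, it remains necessary when the constant may depend on $f$. We determine the optimal uniform constants, also for the regularized-gap function. If $g$ is the identity, $F$ is continuous, and the Hilbert space has dimension at least two, the condition holds at every point exactly when every solvable problem has a global natural-residual error bound. In $\mathbb R^n$ with $n\ge3$, but not in the plane, it suffices to test classical variational inequalities for the constant shifts of $F$.

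**Key words.** Variational inequality, natural residual, gap function, error bound, angle condition.

**AMS subject classifications.** 90C33, 47J20, 49J40.

## 1 Introduction

Throughout, $\mathcal H\ne\{0\}$ is a real Hilbert space, $F,g:\mathcal H\to\mathcal H$ are mappings, and $\Gamma$ is the class of proper lower semicontinuous convex functions on $\mathcal H$. For $f\in\Gamma$, the problem GVIP$(F,g,f)$ asks for a point $x$ with $g(x)\in\operatorname{dom}f$ and

$$\langle F(x),y-g(x)\rangle+f(y)-f(g(x))\ge0\qquad\forall\,y\in\mathcal H,\tag{1}$$

that is, $-F(x)\in\partial f(g(x))$. When $g$ is the identity $I$, this is a mixed variational inequality. If in addition $f$ is the indicator of a closed convex set $C$, it is the classical problem VIP$(F,C)$.

Solodov [16] extended three merit functions to (1): the natural residual $R_\alpha$, the regularized-gap function $G_\alpha$, and the D-gap function $H_{\alpha,\beta}$. Let $\bar x$ be a solution, and abbreviate

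$$a=a(x):=g(x)-g(\bar x),\qquad b=b(x):=F(x)-F(\bar x),\qquad d=d(x):=\|x-\bar x\|.$$

His assumptions are $g$-strong monotonicity and Lipschitz-continuity with respect to $\bar x$:

$$\langle a,b\rangle\ge\mu d^2,\qquad\|a\|\le L_gd,\qquad\|b\|\le L_Fd\qquad\forall\,x\in\mathcal H,\tag{2}$$

where $\mu>0$. With $L_F=L_g=L$, he proved [16, Theorem 2] that

$$\|x-\bar x\|\le\frac L\mu\Big(1+\frac1\alpha\Big)\|R_\alpha(x)\|\qquad\forall\,x\in\mathcal H,\tag{3}$$

and he deduced a similar bound for $\sqrt{H_{\alpha,\beta}}$.

For VIP$(F,C)$, the estimate (3) goes back to Pang [13]; see also [4, Theorem 2.3.3]. Pham and Bui [8] sharpened the constant. Their work and that of Huang and Ng [6] show that Lipschitz-continuity cannot simply be omitted. Later extensions such as [1, 3] keep assumptions of the type (2). Other results use conditions that involve the particular feasible set, such as strong pseudomonotonicity on $C$ [7] or monotonicity along directions defined by projections onto $C$ [10, 11]. Those results address a different question, and ours do not contain them.

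We ask which pairs $(F,g)$ give an error bound for every $f$, as (2) does. The answer is the following *angle condition at $\bar x$*: for some $c>0$,

$$\langle a,b\rangle\ \ge\ c\,d\,(\|a\|+\|b\|)\ >\ 0\qquad\forall\,x\ne\bar x.\tag{A}$$

Assumptions (2) imply (A) with $c=\mu/(L_F+L_g)$. Condition (A) also admits mappings that grow superlinearly and are Lipschitz-continuous on no open set. For $g=I$, it says that $F$ is strongly monotone with respect to $\bar x$ and that the angle between $a$ and $b$ stays away from $\pi/2$. The latter property is a one-point version of $\delta$-monotonicity, a known notion in the theory of quasiconformal mappings [9].

Our results are as follows.

- Condition (A) is necessary and sufficient for $R_\alpha$, or $\sqrt{H_{\alpha,\beta}}$, to give an error bound uniformly over all $f$ for which $\bar x$ is a solution. We find the optimal constants, and we solve the same problem for $G_\alpha$ (Theorems 2, 6 and 8).
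- If (A) fails, a single real-valued $f$ violates the bound for every constant. We prove this for continuous $F,g$ in finite dimensions, and under additional assumptions in Hilbert space (Theorem 4).
- Let $g=I$, let $F$ be continuous, and let $\dim\mathcal H\ge2$. Then (A) holds at every point if, and only if, every solvable problem has a global natural-residual bound on the distance to its solution set. Neither monotonicity nor uniqueness is assumed. If $3\le\dim\mathcal H<\infty$, it suffices to test the problems VIP$(F+q,C)$ with $q\in\mathcal H$. In the plane it does not (Theorem 9).
- For $g=I$ and strongly monotone $F$ with power growth around the solution, we obtain a Hölder error bound with optimal exponents, whether or not (A) holds (Theorem 10).

We are not aware of an earlier converse of this kind to the theorems of Pang and Solodov.

We write $t_+=\max\{t,0\}$, and $N_C$ denotes the normal cone to $C$. The class of those $f\in\Gamma$ for which $\bar x$ solves (1) is denoted by $\Gamma(\bar x)$. For a sequence $x_k$, the symbols $a_k,b_k,d_k$ stand for $a(x_k),b(x_k),d(x_k)$. We use the conventions $0/0=0$ and $t/0=\infty$ for $t>0$.

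## 2 Natural residual

For $\alpha>0$, let $p_f^\alpha(z)$ be the minimizer of $f+\|\cdot-z\|^2/(2\alpha)$. This map is nonexpansive, and $u=p_f^\alpha(z)$ is equivalent to $(z-u)/\alpha\in\partial f(u)$; see [12]. The natural residual

$$R_\alpha(x):=g(x)-p_f^\alpha(g(x)-\alpha F(x))$$

therefore vanishes exactly at solutions. If $v\in\partial f(u)$, then $u=p_f^\alpha(u+\alpha v)$, and so

$$\|R_\alpha(x)\|\le2\|g(x)-u\|+\alpha\|F(x)+v\|.\tag{4}$$

Fix $\bar x$. The formula

$$\varphi(y)=f(g(\bar x)+y)-f(g(\bar x))+\langle F(\bar x),y\rangle$$

identifies $\Gamma(\bar x)$ with the set of $\varphi\in\Gamma$ satisfying $\varphi\ge\varphi(0)=0$. In these terms,

$$R_\alpha(x)=a-p_\varphi^\alpha(a-\alpha b),$$

and (4) holds with $\varphi,a,b$ in place of $f,g(x),F(x)$.

We first compute the smallest possible residual at a given point. Put

$$\rho_\alpha(x):=\tfrac12\big(\|a+\alpha b\|-\|a-\alpha b\|\big)_+ .$$

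**Lemma 1** *For every $x$ and $\alpha>0$, we have $\min_{f\in\Gamma(\bar x)}\|R_\alpha(x)\|=\rho_\alpha(x)$, and the minimum is attained by a continuous real-valued $f$. Moreover,*

$$\frac{\alpha\langle a,b\rangle_+}{\|a\|+\alpha\|b\|}\le\rho_\alpha(x)\le\frac{2\alpha\langle a,b\rangle_+}{\|a\|+\alpha\|b\|}.\tag{5}$$

**Proof.** Let $z=a-\alpha b$. The set $B=\{u\mid\langle u,z-u\rangle\ge0\}$ is the closed ball with centre $z/2$ and radius $\|z\|/2$. Since $a-z/2=(a+\alpha b)/2$, we have $\operatorname{dist}(a,B)=\rho_\alpha(x)$.

If $u=p_\varphi^\alpha(z)$, the subgradient inequality gives $\langle u,z-u\rangle\ge\alpha\varphi(u)\ge0$. Thus $u\in B$ and $\|R_\alpha(x)\|\ge\rho_\alpha(x)$.

Conversely, let $u$ be the projection of $a$ onto $B$, and set $v=(z-u)/\alpha$ and $\varphi=\langle v,\cdot\rangle_+$. As $\langle u,v\rangle\ge0$, we have $v\in\partial\varphi(u)$. Hence $u=p_\varphi^\alpha(z)$, and equality is attained.

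Finally,

$$\rho_\alpha(x)=\frac{2\alpha\langle a,b\rangle_+}{\|a+\alpha b\|+\|a-\alpha b\|},$$

and this denominator lies between $\|a\|+\alpha\|b\|$ and twice that number. ∎

**Theorem 2** *Let $\alpha>0$ and $\gamma_\alpha:=\sup_{x\ne\bar x}d(x)/\rho_\alpha(x)$. A real number $\gamma$ satisfies*

$$\|x-\bar x\|\le\gamma\|R_\alpha(x)\|\qquad\forall\,x\in\mathcal H,\ f\in\Gamma(\bar x)$$

*if, and only if, $\gamma\ge\gamma_\alpha$. The number $\gamma_\alpha$ is finite if, and only if, (A) holds, and then $\gamma_\alpha\le\max\{1,1/\alpha\}/c$. Under (2),*

$$\gamma_\alpha\le\frac{\sqrt{L_g^2+\alpha^2L_F^2+2\alpha\mu}+\sqrt{L_g^2+\alpha^2L_F^2-2\alpha\mu}}{2\alpha\mu}\le\frac{\sqrt{L_g^2+\alpha^2L_F^2}}{\alpha\mu}.\tag{6}$$

*For all $0<\mu\le L_FL_g$, the first inequality in (6) is an equality for suitable linear mappings on $\mathbb R^2$.*

**Proof.** The first assertion follows from Lemma 1, and the second from (5).

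Assume (2), and let $x\ne\bar x$. Put $N=(\|a\|^2+\alpha^2\|b\|^2)/d^2$ and $m=2\alpha\langle a,b\rangle/d^2$. Then $2\alpha\mu\le m\le N\le L_g^2+\alpha^2L_F^2$, and

$$2\rho_\alpha(x)/d=\sqrt{N+m}-\sqrt{N-m}.$$

The right-hand side increases with $m$ and decreases with $N$. Replacing $m$ by its lower bound and then $N$ by its upper bound gives the first inequality in (6). The second follows from concavity of the square root. Equality holds in the first when $g=L_gI$ and $F$ is $L_F$ times the rotation through the angle $\arccos(\mu/(L_FL_g))$. ∎

To see how much (A) adds to (2), fix $\delta\in(0,1]$ and consider $g=I$ with

$$F(x)=x+\sum_jw_j\|x-z_j\|^{p_j-1}(x-z_j),\qquad w_j>0,\quad\delta\le p_j\le1/\delta,$$

where the sum converges at every $x$. Away from $z_j$, the derivative $D$ of the $j$th term is self-adjoint, with spectrum contained in $w_j\|x-z_j\|^{p_j-1}\{1,p_j\}$. Hence $\langle Dh,h\rangle\ge\delta\|Dh\|\|h\|$. Integrating along segments and summing gives $\langle a,b\rangle\ge\delta d\|b\|$. Also $\langle a,b\rangle\ge d^2$, so (A) holds at every point with $c=\delta/2$.

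In $\mathbb R^n$, we may take $p_1=3$ and $p_j=1/2$ for $j>1$, with a dense sequence $z_j$ and small weights. Then $F$ has cubic growth and is Lipschitz-continuous on no open set. The pair $(F\circ g,g)$ also satisfies (A) whenever $\|g(x)-g(y)\|\ge\|x-y\|$ for all $x,y$.

In contrast, the strongly monotone mapping $F(\xi,\zeta)=(\xi,\zeta+\zeta^3)$, with $g=I$, violates (A) at the origin. To see this, take $x=(t^2,t)$ and let $t\to\infty$.

In Lemma 1 the extremal $f$ changes with $x$. So Theorem 2 leaves open whether each individual $f$ may have an error bound when (A) fails. To settle this, we combine infinitely many extremal functions into one. The use of a supremum of affine functions to prescribe subgradients is classical [15], and convex interpolation is an established tool of worst-case analysis [17]. Here a perturbation makes data of widely different sizes compatible.

**Lemma 3** *(a) Let $\langle u_k,v_k\rangle\ge0$ and $\eta_k>0$. Suppose that either $\eta_k\to\infty$, or $\eta_k\to0$ and $u_k+v_k\to0$. Then there are unit vectors $e_k$ and a continuous convex $\varphi:\mathcal H\to\mathbb R$ with $\varphi\ge\varphi(0)=0$ such that, along a subsequence,*

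$$v_k+\eta_ke_k\in\partial\varphi(u_k+\eta_ke_k).$$

*(b) Let $x_k\in\mathcal H$ and $\eta_k>0$. Suppose that either $\eta_k\to\infty$, or $\eta_k,a_k,b_k$ all tend to zero. Then there is a continuous real-valued $f\in\Gamma(\bar x)$ such that, along a subsequence,*

$$\|R_\alpha(x_k)\|\le(2+\alpha)(\rho_1(x_k)+\eta_k)\qquad\forall\,\alpha>0.$$

**Proof.** (a) Choose a unit vector $e_k$ with $u_k+v_k=\|u_k+v_k\|e_k$. Set

$$u_k'=u_k+\eta_ke_k,\quad v_k'=v_k+\eta_ke_k,\quad s_k=\|u_k+v_k\|+\eta_k,\quad c_k=\langle u_k',v_k'\rangle.$$

Since $\langle u_k,v_k\rangle\ge0$, we have $\|u_k'\|,\|v_k'\|\le s_k$ and $c_k\ge\eta_ks_k$. Pass to a subsequence on which $s_j\le\eta_k/2$ for all $j<k$ in the first case, and for all $j>k$ in the second. Define

$$\ell_k(y)=\langle v_k',y\rangle-c_k/2,\qquad\varphi=\sup_k(\ell_k)_+ .$$

Then $\ell_k(y)\le s_k(\|y\|-\eta_k/2)$, so $\varphi(0)=0$. In the first case, only finitely many $\ell_k$ take a positive value on a given bounded set. In the second, their slopes are bounded. Thus $\varphi$ is real-valued and continuous.

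We have $\ell_k(u_k')=c_k/2>0$. Let $j\ne k$. If $s_j\le\eta_k/2$, then $\ell_j(u_k')\le s_js_k\le c_k/2$. Otherwise $s_k\le\eta_j/2$, and $\ell_j(u_k')\le0$. Therefore $\varphi(u_k')=\ell_k(u_k')$, which gives $v_k'\in\partial\varphi(u_k')$.

(b) The proof of Lemma 1 with $\alpha=1$ provides $u_k,v_k$ such that

$$\langle u_k,v_k\rangle\ge0,\qquad u_k+v_k=a_k-b_k,\qquad\|a_k-u_k\|=\|b_k+v_k\|=\rho_1(x_k).$$

Apply (a) and (4). ∎

**Theorem 4** *Let $F$ and $g$ be continuous, and assume one of the following:*

*(a) $\dim\mathcal H<\infty$;*

*(b) $F,g$ are bounded on bounded sets, and $\langle a,b\rangle\ge\mu d^2$ for some $\mu>0$ and all $x$;*

*(c) $g=I$ and $F$ is monotone.*

*If (A) fails at $\bar x$, there are a continuous real-valued $f\in\Gamma(\bar x)$ and points $x_k\ne\bar x$ such that*

$$\|R_\alpha(x_k)\|/\|x_k-\bar x\|\to0\qquad\forall\,\alpha>0.$$

*Consequently, for each $\alpha>0$, condition (A) holds if, and only if, every $f\in\Gamma(\bar x)$ admits a constant $\gamma_f$ with $\|x-\bar x\|\le\gamma_f\|R_\alpha(x)\|$ for all $x$.*

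**Proof.** By Theorem 2, there are $x_k\ne\bar x$ with $\rho_1(x_k)/d_k\to0$. We may assume that $d_k$ converges in $[0,\infty]$. If $d_k\to0$, apply Lemma 3(b) with $\eta_k=d_k^2$. If $d_k\to\infty$, apply it with $\eta_k=\sqrt{d_k}$. It remains to treat a finite positive limit, in which case $\rho_1(x_k)\to0$.

Under (a), a cluster point $\hat x\ne\bar x$ satisfies $\rho_1(\hat x)=0$. By Lemma 1, $\hat x$ is a second solution for some continuous real-valued $f\in\Gamma(\bar x)$. The constant sequence $\hat x$ has the required property.

Under (b), the left inequality in (5) keeps $\rho_1(x_k)$ away from zero, so this case does not occur.

Under (c), choose $r,M>0$ such that $\|b(y)\|\le M$ whenever $d(y)\le r$. If $b_k\ne0$, monotonicity between $x_k$ and $\bar x+rb_k/\|b_k\|$, together with (5), yields

$$r\|b_k\|-M(d_k+r)\le\langle a_k,b_k\rangle\le\rho_1(x_k)(d_k+\|b_k\|).$$

Hence $b_k$ is bounded, and $\varepsilon_k:=\langle a_k,b_k\rangle\to0$. Choose $t_k\in(0,1)$ with $t_k\to0$ and $\varepsilon_k/t_k\to0$, and put $y_k=\bar x+t_ka_k$. Monotonicity gives $0\le\langle b(y_k),a_k\rangle\le\varepsilon_k$. By (5),

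$$\frac{\rho_1(y_k)}{d(y_k)}\le\frac{2\varepsilon_k}{t_kd_k^2}\to0.$$

Since $d(y_k)\to0$, we are back in a case already treated. ∎

## 3 Regularized-gap function

The function of Auchmuty [2] and Fukushima [5] was extended in [16] as

$$G_\alpha(x):=\sup_{y\in\operatorname{dom}f}\Big\{\langle F(x),g(x)-y\rangle+f(g(x))-f(y)-\frac{\|g(x)-y\|^2}{2\alpha}\Big\}.$$

For $f\in\Gamma(\bar x)$, its value is unchanged if $f,g(x),F(x)$ are replaced by $\varphi,a,b$. Its smallest possible value is again explicit.

**Lemma 5** *For every $x$ and $\alpha>0$,*

$$\min_{f\in\Gamma(\bar x)}G_\alpha(x)=\sigma_\alpha(x):=\max_{0\le s\le1}\Big\{s\langle a,b\rangle-\frac{s^2\|a\|^2}{2\alpha}\Big\}.$$

**Proof.** If $\varphi(a)=\infty$, then $G_\alpha(x)=\infty$. Otherwise test the supremum with $y=(1-s)a$, and use $\varphi(y)\le(1-s)\varphi(a)\le\varphi(a)$. This gives $G_\alpha(x)\ge\sigma_\alpha(x)$. Equality holds when $\varphi$ is the indicator of the segment $[0,a]$. ∎

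**Theorem 6** *Let $\alpha>0$ and $\kappa_\alpha:=\sup_{x\ne\bar x}d(x)^2/\sigma_\alpha(x)$. A real number $\kappa>0$ satisfies*

$$\|x-\bar x\|^2\le\kappa\,G_\alpha(x)\qquad\forall\,x\in\mathcal H,\ f\in\Gamma(\bar x)$$

*if, and only if, $\kappa\ge\kappa_\alpha$. The number $\kappa_\alpha$ is finite if, and only if, for some $c>0$,*

$$\langle a,b\rangle\ge c\,d\max\{d,\|a\|\}\qquad\forall\,x\in\mathcal H.\tag{B}$$

*Under the first two inequalities in (2),*

$$\kappa_\alpha\le\begin{cases}2L_g^2/(\alpha\mu^2),&\alpha\le L_g^2/\mu,\\[2pt]2\alpha/(2\alpha\mu-L_g^2),&\alpha\ge L_g^2/\mu,\end{cases}$$

*with equality for $g=L_gI$ and $F=(\mu/L_g)I$.*

**Proof.** The first assertion follows from Lemma 5. Let $P=\langle a,b\rangle$. If $P\le0$, then $\sigma_\alpha(x)=0$. If $P>0$, the maximum defining $\sigma_\alpha(x)$ is attained at $s=\min\{1,\alpha P/\|a\|^2\}$, and

$$\tfrac12\min\{P,\alpha P^2/\|a\|^2\}\le\sigma_\alpha(x)\le\min\{P,\alpha P^2/\|a\|^2\}.$$

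This proves the equivalence with (B). Under the first two inequalities in (2),

$$\sigma_\alpha(x)\ge d^2\max_{0\le s\le1}\{s\mu-s^2L_g^2/(2\alpha)\},$$

with equality for the stated mappings. Taking $s=\min\{1,\alpha\mu/L_g^2\}$ completes the proof. ∎

In [16, Theorem 5], $g$ must be Lipschitz-continuous and $\alpha>L_g^2/(2\mu)$. Condition (B) needs neither restriction. For the classical problem, a bound under strong monotonicity alone was already known; see [6].

Condition (A) implies (B). Indeed, combining (A) with $4\langle a,b\rangle\le(\|a\|+\|b\|)^2$ gives $\|a\|+\|b\|\ge4cd$, and hence $\langle a,b\rangle\ge4c^2d^2$.

## 4 D-gap function

For $\alpha>\beta>0$, the extension in [16] of the D-gap function [14, 19] can be written as $H_{\alpha,\beta}=m_\beta-m_\alpha$, where

$$m_t(x):=\min_y\Big\{\langle F(x),y-g(x)\rangle+f(y)+\frac{\|y-g(x)\|^2}{2t}\Big\}.$$

The minimizer is $g(x)-R_t(x)$. Passing to $\varphi,a,b$ changes $m_t(x)$ by a quantity independent of $t$. Testing each minimum with the minimizer of the other gives the inequalities of [16, Theorem 6]:

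$$\frac12\Big(\frac1\beta-\frac1\alpha\Big)\|R_\beta(x)\|^2\le H_{\alpha,\beta}(x)\le\frac12\Big(\frac1\beta-\frac1\alpha\Big)\|R_\alpha(x)\|^2.\tag{7}$$

In particular, $\|R_t(x)\|$ is nondecreasing in $t$. Apply (7) to the intervals of a partition of $[\beta,\alpha]$, add, and refine the partition. This yields

$$H_{\alpha,\beta}(x)=\int_\beta^\alpha\frac{\|R_t(x)\|^2}{2t^2}\,dt,\tag{8}$$

an integrated form of the familiar formula for the derivative of a Moreau envelope with respect to its parameter.

**Lemma 7** *For every $x$, the infimum of $H_{\alpha,\beta}(x)$ over $f\in\Gamma(\bar x)$ equals*

$$h_{\alpha,\beta}(x):=\inf_{\|e\|=1}\int_\beta^\alpha\frac{\|a\|^2-\langle a,e\rangle_+^2+\big(\min\{\langle a,e\rangle_+,\,t\langle b,e\rangle_+\}\big)^2}{2t^2}\,dt.$$

**Proof.** Given $\varphi$, let $u=p_\varphi^\beta(a-\beta b)$. Let $\psi$ equal $\varphi(u)$ on the segment $[0,u]$ and $+\infty$ elsewhere. Then $\psi\ge\varphi$ and $\psi(u)=\varphi(u)$. Replacing $\varphi$ by $\psi$ therefore preserves $m_\beta$ and does not decrease $m_\alpha$. Additive constants do not affect $H_{\alpha,\beta}$. So it suffices to consider indicators of segments $[0,re]$ with $r\ge0$ and $\|e\|=1$.

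Put $A=\langle a,e\rangle$ and $B=\langle b,e\rangle$. For such an indicator,

$$\|R_t(x)\|^2=\|a\|^2-A^2+\pi_t^2,$$

where $\pi_t$ is the point of $[A-r,A]$ nearest to $tB$. If $A<0$, then $\pi_t^2\ge A^2$, with equality for all $t$ when $r=0$. If $A\ge0$, then $|\pi_t|\ge\min\{A,tB_+\}$, with equality for all $t$ when $r=A$. Now use (8). ∎

**Theorem 8** *Let $\alpha>\beta>0$ and $\tau_{\alpha,\beta}:=\sup_{x\ne\bar x}d(x)^2/h_{\alpha,\beta}(x)$. A real number $\tau$ satisfies*

$$\|x-\bar x\|^2\le\tau H_{\alpha,\beta}(x)\qquad\forall\,x\in\mathcal H,\ f\in\Gamma(\bar x)$$

*if, and only if, $\tau\ge\tau_{\alpha,\beta}$. The number $\tau_{\alpha,\beta}$ is finite if, and only if, (A) holds. If (A) fails and the assumptions of Theorem 4 hold, one continuous real-valued $f\in\Gamma(\bar x)$ violates the bound for every $\tau$. Under (2),*

$$\tau_{\alpha,\beta}\le\frac{2L_FL_g}{\mu^2\,[\arctan(\alpha L_F/L_g)-\arctan(\beta L_F/L_g)]}.\tag{9}$$

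**Proof.** The first assertion follows from Lemma 7. The next two follow from (7) and Theorems 2 and 4. Under (2), relations (6) and (8) give

$$H_{\alpha,\beta}(x)\ge\frac{\mu^2d^2}2\int_\beta^\alpha\frac{dt}{L_g^2+t^2L_F^2},$$

which is (9). ∎

For fixed $\alpha$, the right-hand side of (9) stays bounded as $\beta\to0$. The constant in [16, Theorem 7] tends to infinity.

## 5 Mixed and classical variational inequalities

From now on $g=I$. The problem VIP$(F+q,C)$ corresponds to taking for $f$ the indicator of $C$ plus $\langle q,\cdot\rangle$. In that case (4) reads

$$\|R_\alpha(x)\|\le2\|x-u\|+\alpha\|F(x)+q+v\|\qquad\forall\,u\in C,\ v\in N_C(u).\tag{10}$$

Fix $\alpha>0$. We say that a problem with nonempty solution set $S$ *has a global error bound* if, for some $\gamma$ depending on the problem, $\operatorname{dist}(x,S)\le\gamma\|R_\alpha(x)\|$ for all $x\in\mathcal H$.

**Theorem 9** *Let $\dim\mathcal H\ge2$, and let $F$ be continuous. Consider the statements:*

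*(i) condition (A) holds at every $\bar x$, with $c$ depending on $\bar x$;*

*(ii) every solvable GVIP$(F,I,f)$ with $f\in\Gamma$ has a global error bound;*

*(iii) every solvable VIP$(F+q,C)$, with $q\in\mathcal H$ and $C$ closed and convex, has a global error bound.*

*Then (i) and (ii) are equivalent, and they imply (iii). If $3\le\dim\mathcal H<\infty$, all three are equivalent. In $\mathbb R^2$, statement (iii) does not imply (i).*

**Proof.** Theorem 2 shows that (i) implies (ii), and (iii) is a special case of (ii).

*Step 1: (iii) implies that $F$ is strictly monotone.* Suppose that $\langle F(x'')-F(x'),e\rangle\le0$, where $x'\ne x''$ and $e=(x''-x')/\|x''-x'\|$. The maximum of $\langle F(\cdot),e\rangle$ on $[x',x'']$ is then attained at some point other than $x''$. Translate this point to the origin, and write $b(x)=F(x)-F(0)$. Thus $\langle b(te),e\rangle\le0$ for small $t\ge0$.

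Choose a unit vector $w\perp e$, and put

$$q=w-F(0),\qquad\lambda(t,s)=1+\langle b(te+sw),w\rangle,\qquad\chi(t,s)=-\frac{\langle b(te+sw),e\rangle}{\lambda(t,s)}.$$

The component of $F(te+sw)+q$ in the plane spanned by $e,w$ is $\lambda(t,s)(w-\chi(t,s)e)$. Take $\delta\in(0,1/2]$ so small that $\lambda>0$ and $|\chi|\le1/2$ on $[0,\delta]^2$, and $\chi(t,0)\ge0$ on $[0,\delta]$. For $t\in[0,\delta]$, define the continuous functions

$$\omega(t)=\max_{[0,t]^2}|\chi|,\qquad\bar s(t)=t(\omega(t)+t^2),\qquad\bar\chi(t)=\max_{0\le s\le\bar s(t)}\chi(t,s),$$

$$m(t)=\max_{[0,t]}\bar\chi,\qquad\psi(t)=\int_0^t(m(r)+r^2)\,dr.$$

We have $\bar s(t)\le t$, $\bar s(t)=o(t)$, $\bar\chi\ge\bar\chi(0)=0$, and $0\le m\le\omega$. Hence $0\le\psi\le\bar s$. Also $\psi$ is convex, because $m$ is nondecreasing. Let

$$C=\{te+sw\mid0\le t\le\delta,\ \psi(t)\le s\le\delta\}.$$

The origin solves VIP$(F+q,C)$. Any solution $te+sw$ minimizes the linear function $t'e+s'w\mapsto s'-\chi(t,s)t'$ over $C$. So $s=\psi(t)$, and $t>0$ would give

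$$\psi'(t)\le\chi(t,\psi(t))\le m(t)<\psi'(t).$$

Therefore $S=\{0\}$.

Since $\bar\chi\ge\bar\chi(0)$, the function $\bar\chi$ has a maximizer $t_k>0$ on $[0,\delta/k]$. Choose $s_k\in[0,\bar s(t_k)]$ with $\chi(t_k,s_k)=m(t_k)$. Write $\lambda_k=\lambda(t_k,s_k)$, and set

$$x_k=t_ke+s_kw,\qquad u_k=t_ke+\psi(t_k)w,\qquad v_k=\lambda_kt_k^2e-F(x_k)-q.$$

The planar component of $v_k$ is $\lambda_k(\psi'(t_k)e-w)$, so $v_k\in N_C(u_k)$. By (10),

$$\|R_\alpha(x_k)\|\le2\bar s(t_k)+\alpha\lambda_kt_k^2=o(t_k).$$

As $\|x_k\|\ge t_k$, this contradicts (iii).

*Step 2: (ii) implies (i).* By Step 1, $F$ is strictly monotone. Hence $S=\{\bar x\}$ for every $\bar x$ and every $f\in\Gamma(\bar x)$. Apply Theorem 4(c).

*Step 3: (iii) implies (i) if $3\le\dim\mathcal H<\infty$.* Again $F$ is strictly monotone, so solutions are unique. Suppose that (A) fails at a point, which we take to be $\bar x=0$. Choose $x_k\ne0$ with $\rho_1(x_k)=o(d_k)$. The function $\rho_1$ is continuous, and it is positive away from $0$. So we may assume that $d_k\to0$ or $d_k\to\infty$.

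Statement (iii) with $C=\mathcal H$ and $q=-F(0)$ gives $d_k=O(\|b_k\|)$. By (5),

$$0<\langle x_k,b_k\rangle\le\rho_1(x_k)(d_k+\|b_k\|)=o(d_k\|b_k\|).$$

Along a subsequence, $x_k/d_k\to e$ and $n_k:=-b_k/\|b_k\|\to\nu$, where $e$ and $\nu$ are orthogonal unit vectors.

Suppose first that $d_k\to0$. Choose a unit vector $w$ orthogonal to $e$ and $\nu$; here we use $\dim\mathcal H\ge3$. For large $k$, put

$$\lambda_k=1+\langle b_k,w\rangle,\quad v_k=-\frac{b_k-\langle b_k,w\rangle w}{\lambda_k},\quad\nu_k=\frac{v_k}{\|v_k\|},\quad u_k=d_k(e-\langle e,\nu_k\rangle\nu_k).$$

Then $\lambda_k\to1$, $\nu_k\to\nu$, and $\|u_k-x_k\|=o(d_k)$. The vectors $u_k,v_k$ lie in $w^\perp$, are orthogonal, and tend to zero. Apply Lemma 3(a) in $w^\perp$ with $\eta_k=d_k^2$. Along a subsequence, it gives $\varphi$ and $v_k'\in\partial\varphi(u_k')$ with $\|u_k'-u_k\|=\|v_k'-v_k\|=d_k^2$. Let

$$C=\{y+sw\mid y\in w^\perp,\ s\ge\varphi(y)\},\qquad q=w-F(0).$$

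The origin solves VIP$(F+q,C)$. Since $0\le\varphi(u_k')\le\langle u_k',v_k'\rangle=o(d_k)$, the point $z_k=u_k'+\varphi(u_k')w\in C$ satisfies $\|z_k-x_k\|=o(d_k)$. Moreover,

$$\lambda_k(v_k'-w)\in N_C(z_k),\qquad F(x_k)+q=\lambda_k(w-v_k).$$

Thus (10) gives $\|R_\alpha(x_k)\|=o(d_k)$, contrary to (iii).

Suppose next that $d_k\to\infty$. Take $q=-F(0)$, so that the origin is the solution whenever $0\in C$. Assume that $\langle b_k,e\rangle\le0$ for infinitely many $k$. Since $\langle b(d_ke),e\rangle>0$, for these $k$ there is $y_k\in[x_k,d_ke]$ with $\langle b(y_k),e\rangle=0$. For the line $C=\mathbb Re$, inequality (10) gives

$$\|R_\alpha(y_k)\|\le2\|y_k-d_ke\|=o(d_k),$$

while $\|y_k\|/d_k\to1$. This contradicts (iii).

We may therefore assume that $\langle n_k,e\rangle<0$ for all $k$. Put

$$u_k=d_ke+\big(\sqrt{d_k}-d_k\langle e,n_k\rangle\big)n_k.$$

Then $\langle n_k,u_k\rangle=\sqrt{d_k}$ and $u_k/d_k\to e$. For fixed $j$ and large $k$, we have $\langle n_j,u_k\rangle<0$ and $\|u_j\|\le\sqrt{d_k}$. Pass to a subsequence on which these inequalities hold for all $j<k$. The set

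$$C=\{y\mid\langle n_k,y\rangle\le\sqrt{d_k}\ \text{ for all }k\}$$

then contains $0$ and every $u_k$, and $-b_k\in N_C(u_k)$. So $\|R_\alpha(x_k)\|\le2\|x_k-u_k\|=o(d_k)$, again contrary to (iii).

*Step 4: the plane.* Let $F(\xi,\zeta)=(\xi,\zeta+\zeta^{1/3})$, which is strongly monotone with modulus $1$. For $\bar x=0$ and $x=(t,t^2)$ with $0<t\le1$, we have $\langle a,b\rangle\le3t^2$ and $d\|b\|\ge t^{5/3}$. Hence (i) fails.

To prove (iii), let $\bar x$ solve VIP$(F+q,C)$. Since $\|b\|\le d+2d^{1/3}$, Lemma 1 gives an error bound outside any neighbourhood of $\bar x$. It gives a global one if the second coordinate of $\bar x$ is nonzero, because $F$ is then Lipschitz-continuous near $\bar x$. In the remaining case, translating along the first axis and adjusting $q$, we may assume $\bar x=0$.

Suppose that $0\ne x_k\to0$ and $r_k:=R_\alpha(x_k)=o(d_k)$. Superscripts in parentheses denote coordinates. By Lemma 1,

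$$|x_k^{(2)}|^{4/3}\le\langle a_k,b_k\rangle\le\|r_k\|(d_k/\alpha+\|b_k\|)=o(d_k^{4/3}).$$

After passing to a subsequence and possibly reflecting the first coordinate, $x_k/d_k\to(1,0)$. Put

$$z_k=x_k-r_k\in C,\qquad v_k=r_k/\alpha-F(x_k)-q\in N_C(z_k).$$

Since $0$ is a solution, $\langle q,z_k\rangle\ge0$. Since $0\in C$, also $\langle v_k,z_k\rangle\ge0$. Dividing both inequalities by $d_k$ and passing to the limit gives $q^{(1)}=0$. Thus

$$v_k^{(1)}=-d_k+o(d_k),\qquad z_k^{(1)}=d_k+o(d_k),\qquad z_k^{(2)}=o(d_k).$$

The inequality $\langle v_k,z_k\rangle\ge0$ now forces $z_k^{(2)}\ne0$ for large $k$. Pass to a subsequence on which these numbers have one sign, and fix $j$. Then $t_k=z_k^{(2)}/z_j^{(2)}$ is positive and $o(d_k)$. For large $k$, the point $t_kz_j$ belongs to $C$, and

$$\langle v_k,t_kz_j-z_k\rangle=v_k^{(1)}\big(t_kz_j^{(1)}-z_k^{(1)}\big)>0.$$

This contradicts $v_k\in N_C(z_k)$. Hence (iii) holds. ∎

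Our last result describes what remains true for a strongly monotone mapping that may violate (A). In finite dimensions, the natural residual of a continuous strongly monotone VIP is known to have bounded level sets [18]. The following estimate makes this quantitative.

**Theorem 10** *Suppose that $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$, where $\mu>0$, and let $\bar x$ solve GVIP$(F,I,f)$. Then*

$$\|x-\bar x\|\le\Big(1+\frac1{\alpha\mu}\Big)\|R_\alpha(x)\|+\frac1\mu\|F(\bar x+R_\alpha(x))-F(\bar x)\|\qquad\forall\,x\in\mathcal H.\tag{11}$$

*If also $\|b\|\le L(d^\theta+d^p)$ for all $x$, where $0<\theta\le1\le p$, then*

$$\|x-\bar x\|\le\gamma\big(\|R_\alpha(x)\|^{1/(2-\theta)}+\|R_\alpha(x)\|^p\big)\qquad\forall\,x\in\mathcal H,\tag{12}$$

*with $\gamma$ depending only on $\alpha,\mu,L,\theta,p$. Even in $\mathbb R^2$, and with $\gamma$ allowed to depend on the problem, the first exponent cannot be increased when $\theta<1$, and the second cannot be decreased when $p>1$.*

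**Proof.** Put $r=R_\alpha(x)$, $y=\bar x+r$, and $u=x-y=a-r$. Since $r/\alpha-b\in\partial\varphi(u)$, we have $\langle b,u\rangle\le\langle r,u\rangle/\alpha$. Therefore

$$\mu\|u\|^2\le\langle b-b(y),u\rangle\le(\|r\|/\alpha+\|b(y)\|)\|u\|.$$

Together with $d\le\|u\|+\|r\|$, this proves (11).

Let $\gamma_1=1+1/(\alpha\mu)+2L/\mu$. If $\|r\|\ge1$, then (11) gives $d\le\gamma_1\|r\|^p$. If $\|r\|\le1$, it gives $d\le\gamma_1$. In that case $d+\alpha\|b\|\le\gamma_2d^\theta$, with $\gamma_2$ depending only on the listed data, and Lemma 1 yields $\|r\|\ge\alpha\mu d^{2-\theta}/\gamma_2$. This proves (12).

For optimality, identify $\mathbb R^2$ with $\mathbb C$, take $\bar x=0$, and define

$$T(z)=\frac{z}{\sqrt{(|z|^2-1)_+}-i}.$$

This map is continuous, and $|T(z)|=\min\{|z|,1\}$. It is monotone, because $v=T(z)$ satisfies $z\in-iv+N_D(v)$, where $D$ is the closed unit disc. On $D$ we have $T(z)=iz$. For real $s\ge1$, we have $0\le\operatorname{Re}T(s)\le1$ and $\operatorname{Im}T(s)=1/s$.

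If $\theta<1$, let $t_1=1$, $t_{k+1}=t_k^{1/\theta}/2$, and

$$F(z)=z+\sum_kt_k^\theta\,T(z/t_k).$$

Then $F$ is continuous and strongly monotone. Splitting the sum according to whether $t_k\le|z|$ gives $|F(z)|\le|z|+O(|z|^\theta)$. Furthermore,

$$\operatorname{Re}F(t_k)\le t_k+\sum_{j>k}t_j^\theta\le3t_k,\qquad\operatorname{Im}F(t_k)\ge t_k^\theta.$$

By (5), $\rho_1(t_k)\le6t_k^{2-\theta}$. Lemma 3(b) with $\eta_k=t_k^2$ gives one $f$ for which $\|R_\alpha(t_k)\|=O(t_k^{2-\theta})$ along a subsequence. So the first exponent cannot be increased.

If $p>1$, let $r_1=2$, $r_{k+1}=2r_k^p$, and

$$U(z)=T(z)-iz,\qquad F(z)=z+\sum_kr_k^p\,U(z/r_k).$$

The map $U$ is monotone, vanishes on $D$, and satisfies $|U(z)|\le2|z|$. Hence the sum is locally finite, $F$ is continuous and strongly monotone, and

$$|F(z)|\le|z|+2|z|\sum_{r_k<|z|}r_k^{p-1}\le|z|+O(|z|^p).$$

At $x_k=r_k^p$, only the first $k$ terms of the sum can be nonzero, and their imaginary parts are nonpositive. For large $k$,

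$$\operatorname{Re}F(x_k)\le3x_k,\qquad|\operatorname{Im}F(x_k)|\ge x_k\Big(\frac{x_k}{r_k}-\frac{r_k}{x_k}\Big)\ge\frac{x_k^2}{2r_k}.$$

By (5), $\rho_1(x_k)\le12r_k$. Lemma 3(b) with $\eta_k=r_k$ gives one $f$ for which $\|R_\alpha(x_k)\|=O(x_k^{1/p})$ along a subsequence. So the second exponent cannot be decreased. ∎

## References

[1] M. Alshahrani. A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems. arXiv:2606.22869, 2026.

[2] G. Auchmuty. Variational principles for variational inequalities. *Numerical Functional Analysis and Optimization*, 10:863–874, 1989.

[3] D. Aussel, R. Gupta, and A. Mehra. Gap functions and error bounds for inverse quasi-variational inequality problems. *Journal of Mathematical Analysis and Applications*, 407:270–280, 2013.

[4] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems.* Springer, New York, 2003.

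[5] M. Fukushima. Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems. *Mathematical Programming*, 53:99–110, 1992.

[6] L.R. Huang and K.F. Ng. Equivalent optimization formulations and error bounds for variational inequality problems. *Journal of Optimization Theory and Applications*, 125:299–314, 2005.

[7] D.S. Kim, P.T. Vuong, and P.D. Khanh. Qualitative properties of strongly pseudomonotone variational inequalities. *Optimization Letters*, 10:1669–1679, 2016.

[8] Khanh D. Pham and Nhut M. Bui. Error bounds for strongly monotone and Lipschitz continuous variational inequalities. *Optimization Letters*, 12, 2018. doi:10.1007/s11590-017-1185-y.

[9] L.V. Kovalev. Quasiconformal geometry of monotone mappings. *Journal of the London Mathematical Society*, 75:391–408, 2007.

[10] G. Li and K.F. Ng. Error bounds of generalized D-gap functions for nonsmooth and nonmonotone variational inequality problems. *SIAM Journal on Optimization*, 20:667–690, 2009.

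[11] M.H. Li, K.W. Meng, and X.Q. Yang. Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems. *Journal of Global Optimization*, 2025. doi:10.1007/s10898-025-01558-6.

[12] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[13] J.-S. Pang. A posteriori error bounds for the linearly-constrained variational inequality problem. *Mathematics of Operations Research*, 12:474–484, 1987.

[14] J.-M. Peng. Equivalence of variational inequality problems to unconstrained minimization. *Mathematical Programming*, 78:347–355, 1997.

[15] R.T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17:497–510, 1966.

[16] M.V. Solodov. Merit functions and error bounds for generalized variational inequalities. *Journal of Mathematical Analysis and Applications*, 287:405–414, 2003.

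[17] A.B. Taylor, J.M. Hendrickx, and F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161:307–345, 2017.

[18] N. Yamashita and M. Fukushima. On the level-boundedness of the natural residual function for variational inequality problems. *Pacific Journal of Optimization*, 1:625–630, 2005.

[19] N. Yamashita, K. Taji, and M. Fukushima. Unconstrained optimization reformulations of variational inequality problems. *Journal of Optimization Theory and Applications*, 92:439–456, 1997.
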